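\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\proofname}{\textbf{\upshape Proof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QT}{\mathbb{Q}_T}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Non-zero sum concave differential games with delay under common partial information: which delays and filtrations guarantee an open-loop equilibrium}
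\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with open-loop Nash equilibria of two-player stochastic differential games with a distributed delay. The players share a countably generated, initially trivial filtration. Their controls take values in compact convex sets and enter the state equation only through the drift, linearly. Each payoff is concave in the player's own control, has a running reward strictly concave in that control, and depends on the opponent only through the state. We prove a dichotomy. If the delay measure is not given by an exponential polynomial, as for a pointwise delay, then all such anticipated forward-backward games have an equilibrium if and only if the information is purely atomic before the terminal time. If it is, then all such games with a linear forward state, observed drift matrices and additive noise have an equilibrium if and only if the filtration satisfies two weaker conditions at stopping times. Whenever the criterion fails, some linear-quadratic game with bounded random coefficients and box constraints has no equilibrium. As an application, we treat a pension fund whose managers see prices at fixed dates.
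\end{abstract}

\section{Introduction}

Since the work of Pardoux and Peng \cite{PP}, backward stochastic differential equations have been a basic tool in stochastic control. The maximum principle couples them with the state equation, which gives a forward-backward stochastic differential equation (FBSDE). Coupled FBSDEs can be solved on short intervals \cite{Ant}, under non-degenerate noise \cite{MPY,Del}, or under monotonicity \cite{PW}. A particular class has recently been studied in general filtrations \cite{Key}. Without such structure one usually looks for weak solutions, which may use more information than was given \cite{AM}.

Many controlled systems also depend on their past \cite{Moh}. Chen and Wu \cite{CW} showed that the adjoint of a delayed equation is an anticipated backward equation in the sense of Peng and Yang \cite{PY}. The two together form an anticipated forward-backward stochastic differential delayed equation (AFBSDDE).

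In game theory, the theorem of Nash \cite{Nash}, as extended by Glicksberg \cite{Gli}, gives an equilibrium when strategy sets are compact and convex and payoffs are continuous and concave in each player's own strategy. It does not apply directly to stochastic differential games, because the sets of controls are only weakly compact and the payoffs are not weakly continuous. Even for linear-quadratic (LQ) games, existence is usually obtained from commutation relations \cite{Ham} or from the solvability of coupled FBSDEs or Riccati equations \cite{SY}.

In practice the players observe only a sub-filtration $\GG$. Zhuang \cite{Zh} formulated the non-zero sum game of an AFBSDDE for an arbitrary $\GG$ and proved a maximum principle and a verification theorem. Existence is obtained there for one particular $\GG$, in LQ cases with commuting coefficients and in an explicit example. This leaves the question of when concavity and compact control sets are enough, as they are in Nash's theorem.

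We answer this question in terms of the delay and the filtration (Theorem \ref{main}). We assume that $\GG$ is common to the players, countably generated and initially trivial, and that the games are concave, with controls acting linearly in the drift (H1 and H2 below). The answer has three parts. First, for a pointwise delay, and for every delay measure not given by an exponential polynomial, all these games have an equilibrium if and only if $\G_t$ is purely atomic for every $t<T$. A single exact observation of a Gaussian variable therefore removes the guarantee. Second, for the remaining delay measures, including no delay, we give a different necessary and sufficient condition for the class of linear forward systems with observed drift matrices and additive noise. It allows infinitely many exact observations, even at accumulating dates. Third, every failure occurs already for an LQ game with bounded random coefficients, box constraints and identity control weights. The restriction to drift controls is needed: if controls may enter the diffusion, no filtration guarantees existence (Remark \ref{diffusion}).

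The closest earlier results that we know are in discrete time. Harris, Reny and Robson \cite{HRR} showed that subgame-perfect equilibria can be lost when a coordinating signal degenerates. He and Sun \cite{HS1,HS2} obtained existence from atomless moves of Nature, using convexity theorems such as that of Dynkin and Evstigneev \cite{DE}. Both ideas are used below. Ponosov \cite{Pon} showed that a stochastic version of Brouwer's theorem for local operators fails in general. We also borrow the selection of pointwise cluster points from the multidimensional Fatou lemma \cite{Art}, a recursion of Tsirelson's type \cite{Tsi}, and the classical argument behind Kronecker's theorem on Hankel operators of finite rank. The sufficiency of atomic information is a standard compactness argument. The contribution lies in its necessity, in the dividing line among delay measures, and in the criterion for general filtrations.

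The paper proceeds as follows. Section 2 contains the model, some preliminary facts and the main theorem. Section 3 proves sufficiency. Section 4 constructs the LQ games that prove necessity. Section 5 gives a financial example.

\section{Preliminary results}

Fix $T>0$ and a complete probability space with a $d$-dimensional Brownian motion $W$. Let $\F_t$ be the augmentation of $\F_0\vee\sigma(W(s),s\le t)$, where $\F_0$ is independent of $W$ and countably generated up to null sets. The players observe a complete right-continuous sub-filtration $\GG=(\G_t)_{t\le T}$ with $\G_0$ trivial. Thus $L^2(\G_T)$ is separable. By taking $\F_0=\G_T$, every complete, right-continuous, initially trivial filtration with separable $L^2$ fits this setting.

Stopping times are $\GG$-stopping times with values in $[0,T]$, martingales are c\`adl\`ag, and relations between events hold up to null sets. We put $\QT=\mathbb{Q}\cap[0,T)$ and write $\Pi_I$ for the projection onto an interval $I$.

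Let $\mu$ be a finite signed Borel measure on $[0,T]$, the \emph{delay measure}, and let $0<\delta<T$. Set
\[
x_\mu(t)=\int_{[0,T]}x(t-s)\,\mu(ds),\qquad y_{\delta^+}(t)=\E[y(t+\delta)|\F_t].
\]
The delay in \cite{Zh} is the unit mass at $\delta$. We consider the finite-dimensional AFBSDDE
\begin{equation}\label{state}
\left\{\begin{aligned}
dx(t)&=[b(t,x,x_\mu)+B_1(t)v_1(t)+B_2(t)v_2(t)]dt+\sigma(t,x,x_\mu)dW(t),\\
-dy(t)&=f(t,x,y,z,y_{\delta^+})dt-z(t)dW(t),\qquad t\in[0,T],\\
x&=x_0\text{ on }[-T,0],\qquad y(T)=G(x(T)),\qquad y=\varphi\text{ on }(T,T+\delta].
\end{aligned}\right.
\end{equation}
Here $x_0$ is deterministic and continuous, and $\varphi$ is adapted and square integrable. Let $U_i$ be a nonempty compact convex subset of a Euclidean space, and let $\mathcal U_i$ be the set of $\GG$-progressive $U_i$-valued processes. Player $i$ chooses $v_i\in\mathcal U_i$ to maximize
\[
J_i(v_1,v_2)=\E\Big[\int_0^Tl_i(t,x,y,z,v_i)dt+\Phi_i(x(T))+\gamma_i(y(0))\Big].
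\]
A pair $(u_1,u_2)$ is an \emph{equilibrium point} if $u_1$ maximizes $J_1(\cdot,u_2)$ on $\mathcal U_1$ and $u_2$ maximizes $J_2(u_1,\cdot)$ on $\mathcal U_2$. As in \cite{Zh}, the coefficients may be random, with the usual measurability relative to $(\F_t)$.

\medskip
\textbf{H1.} $B_1,B_2$ are bounded. The maps $b,\sigma,f,G$ are uniformly Lipschitz in the state variables and square integrable at the origin.

\textbf{H2.} The functions $l_i,\Phi_i,\gamma_i$ and their first derivatives in $(x,y,z)$ are continuous in $(x,y,z,v_i)$. For some constant $C$ and $0\le\kappa_0\in L^2(\Omega)$, the functions are bounded by $C(\kappa_0+|(x,y,z)|)^2$ and the derivatives by $C(\kappa_0+|(x,y,z)|)$. Moreover $l_i$ is strictly concave in $v_i$, and $J_i$ is concave on $\mathcal U_i$ for every control of the opponent.

\textbf{H3.} The payoffs do not involve $(y,z)$, $\sigma$ does not depend on the state, and $b=A(t)x+\bar A(t)x_\mu+b_0(t)$. The matrices $A,\bar A,B_1,B_2$ are bounded and $\GG$-progressive.
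\medskip

Under H1, equation (\ref{state}) has a unique square integrable solution and satisfies the usual $L^2$ stability estimates \cite{Moh,CW,PY}. In H3 the noise, the term $b_0$ and the payoffs need not be observed.

By an \emph{LQ game} we mean a game in which $U_1,U_2$ are products of compact intervals and
\begin{equation}\label{LQ}
\begin{gathered}
\dot x=\bar Ax_\mu+b_0+B_1v_1+B_2v_2,\qquad x=0\text{ on }[-T,0],\\
-J_i=\E\Big[\int_0^T|v_i-S_ix-S_i^0|^2dt+|\Lambda_ix(T)+\Lambda_i^0|^2\Big],
\end{gathered}
\end{equation}
with all coefficients bounded and $\GG$-progressive or, for the terminal ones, $\G_T$-measurable. Such a game satisfies H1--H3. We call the expression inside the expectation the \emph{cost} of player $i$.

\begin{definition}
The measure $\mu$ is \emph{exponential} if its restriction to $(0,T)$ has a density which is an exponential polynomial, that is, a finite linear combination of functions $s^ke^{\alpha s}\cos\beta s$ and $s^ke^{\alpha s}\sin\beta s$ with $k=0,1,2,\dots$. The zero density is allowed.
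\end{definition}

Next we describe the information. Two $\sigma$-fields $\A\subseteq\B$ \emph{agree on} an event $F$ if their traces on $F$ coincide up to null sets. Equivalently, every $\B$-measurable variable equals an $\A$-measurable one on $F$. In that case they also agree on the larger event $\{\PP(F|\B)>0\}$. Let $D(\A,\B)$ be the essential union of all events on which they agree. It is a countable union of such events belonging to $\B$, and it is the conditionally atomic part of $\B$ over $\A$. For stopping times put
\[
D(\tau,\rho)=\{\tau\le\rho\}\cap D(\G_{\tau\wedge\rho},\G_\rho),\qquad D(\tau-,\tau)=D(\G_{\tau-},\G_\tau).
\]
One can read $D(\tau,\rho)$ as the event that the news received in $(\tau,\rho]$ is discrete. Three nested traces coincide exactly when both consecutive pairs do, so
\begin{equation}\label{chain}
D(\tau,\theta)=D(\tau,\rho)\cap D(\rho,\theta)\quad\text{on }\{\tau\le\rho\le\theta\}.
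\end{equation}
Define $\tau^+(\omega)=T\wedge\inf\{t\in\QT:t>\tau(\omega),\ \omega\notin D(\tau,t)\}$. This is a stopping time by right-continuity, and (\ref{chain}) gives, for every $t$,
\begin{equation}\label{plus}
\{\tau\le t<\tau^+\}\subseteq D(\tau,t)\subseteq\{t\le\tau^+\}.
\end{equation}
We use three conditions on $\GG$.
\begin{itemize}
\item[\textbf{(A)}] $\G_t$ is purely atomic for every $t<T$, that is, $D(0,t)=\Omega$.
\item[\textbf{(R)}] For every stopping time $\tau$, we have $\tau^+>\tau$ on $\{\tau<T\}$.
\item[\textbf{(L)}] For every stopping time $\tau$,
\[
\{0<\tau<T\}\cap D(\tau-,\tau)\subseteq\bigcup_{s\in\QT}\big(\{s<\tau\}\cap D(s,\tau)\big).
\]
\end{itemize}
Condition (R) says that the news is discrete for a while after any stopping time. Condition (L) says that if the news at the instant $\tau$ is discrete, then so is the news in some interval $(s,\tau]$. By (\ref{chain}), (A) implies both.

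\begin{theorem}\label{main}
Fix $\GG$ and $\mu$, and consider games of all finite dimensions.

{\rm(I)} If $\mu$ is not exponential, the following are equivalent: every game satisfying H1 and H2 has an equilibrium point; every LQ game has an equilibrium point; $\GG$ satisfies {\rm(A)}.

{\rm(II)} If $\mu$ is exponential, the following are equivalent: every game satisfying H1--H3 has an equilibrium point; every LQ game has an equilibrium point; $\GG$ satisfies {\rm(L)} and {\rm(R)}.
\end{theorem}

We will use the conditional Lyapunov theorem of Dynkin and Evstigneev \cite{DE} (see also \cite{HS1}), applied under $\PP(\cdot|F)$.

\begin{lem}[\cite{DE}]\label{lyap}
Let $F\in\B$ be disjoint from $D(\A,\B)$. Let $\Gamma$ be a $\B$-measurable, integrably bounded, nonempty random compact subset of $\R^k$. For every $\B$-measurable $\zeta\in\operatorname{conv}\Gamma$ there is a $\B$-measurable $\eta\in\Gamma$ with $\E[(\eta-\zeta)1_F|\A]=0$. In particular, for every $n$, $F$ splits into $n$ events of $\B$ with equal conditional probabilities given $\A$.
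\end{lem}

We also use the measurable subsequence principle \cite[Chapter 1]{FS}: an a.s.\ bounded sequence of $\A$-measurable random vectors converges a.s.\ along a strictly increasing sequence of $\A$-measurable random indices. A diagonal argument extends this to countably many sequences at once.

\section{Existence of equilibrium points}

We begin with atomic information.

\begin{theorem}\label{atomic}
Under {\rm(A)}, for any $\mu$, every game satisfying H1 and H2 has an equilibrium point.
\end{theorem}

\begin{proof}
In the weak topology of $L^2$, each $\mathcal U_i$ is convex, compact and metrizable. Let $v_i^n\rightharpoonup v_i$ and put $R^n(t)=\sum_i\int_0^tB_i(v_i^n-v_i)ds$. Let $t<T$. On an atom of $\G_t$, the controls restricted to $[0,t]$ are deterministic and converge weakly in $L^2(0,t)$. Hence $R^n(t)\to0$ a.s. Since the $R^n$ are uniformly Lipschitz, $\E\sup_{t\le T}|R^n(t)|^2\to0$. The stability estimates give
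\[
\E\Big[\sup_{t\le T}\big(|x^n-x|^2+|y^n-y|^2\big)+\int_0^T|z^n-z|^2dt\Big]\to0.
\]
By H2, replacing $(x^n,y^n,z^n)$ by $(x,y,z)$ in $J_i(v_1^n,v_2^n)$ causes an error tending to zero. With the state frozen, $\E\int l_i\,dt$ is concave and strongly continuous in $v_i$, hence weakly upper semicontinuous. So $J_i$ is jointly weakly upper semicontinuous, and it is weakly continuous in the opponent's control. The best-response correspondence therefore has nonempty convex values and a closed graph. The Kakutani--Fan--Glicksberg theorem \cite{Gli} gives a fixed point.
\end{proof}

Without (A) this compactness is lost. We replace it by passing to subsequences that depend on $\omega$, while keeping the martingale property. Call a stopping time $\rho$ \emph{singular} if $\{s<\rho<T\}\cap D(s,\rho)$ is null for every $s\in\QT$.

\begin{lem}\label{sing}
An increasing limit of singular stopping times is singular. Under {\rm(R)}, $\tau^+$ is singular for every stopping time $\tau$.
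\end{lem}

\begin{proof}
If $\tau_k\uparrow\rho$, then by (\ref{chain}) the event $\{s<\rho<T\}\cap D(s,\rho)$ is contained in the union of the events $\{s<\tau_k<T\}\cap D(s,\tau_k)$. This proves the first claim.

Now let $\rho=\tau^+$. For almost every $\omega\in\{s<\rho<T\}\cap D(s,\rho)$, condition (R) provides rationals with $s\vee\tau<s'<\rho<t<\rho^+$. By (\ref{chain}) and (\ref{plus}), $\omega$ lies in $D(\tau,s')\cap D(s',\rho)\cap D(\rho,t)\subseteq D(\tau,t)$. Then $t\le\tau^+=\rho$, which is impossible.
\end{proof}

The conditions (L) and (R) do not restrict the news at time $T$. For the next proposition we enlarge the space and adjoin to $\G_T$ an independent uniform variable, leaving $\G_t$ unchanged for $t<T$. This preserves stopping times, martingales, (L) and (R). The new variable is independent of every $\G_{\rho-}$, so $D(\rho-,\rho)\cap\{\rho=T\}$ is null. Under (L) we obtain
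\begin{equation}\label{diffuse}
\PP(D(\rho-,\rho))=0\quad\text{for every singular }\rho>0.
\end{equation}

\begin{pro}\label{cluster}
Assume {\rm(L)} and {\rm(R)}, and enlarge $\G_T$ as above. Let $M^n$ be $\R^p$-valued martingales with $|M^n(T)|\le\kappa_*\in L^2$. Let $Z^n$ be adapted, absolutely continuous $\R^{p'}$-valued processes with $Z^n(0)=0$ and $|\dot Z^n|\le\kappa$, where $\E\int_0^T\kappa^2dt<\infty$. Put
\[
d^n_\tau(Z,M)=\sup_{t\le\tau}|Z^n(t)-Z(t)|+\int_0^\tau|M^n(t)-M(t)|dt+|M^n(\tau)-M(\tau)|.
\]
Then there are a continuous adapted process $Z$ and a square integrable martingale $M$ with $\liminf_nd^n_T(Z,M)=0$ a.s.
\end{pro}

\begin{proof}
A \emph{stage} is a triple $(\tau,Z,M)$ such that $\tau$ is singular, $Z$ is continuous and adapted, $M$ is a martingale, both are stopped at $\tau$, and $\liminf_nd_\tau^n(Z,M)=0$ a.s. A stage $(\tau',Z',M')$ \emph{extends} it if $\tau'\ge\tau$ and the processes coincide on $[0,\tau]$. In any stage, $|Z(t)-Z(s)|\le\int_s^t\kappa$. All martingales below are bounded by $\sup_t\E[\kappa_*|\G_t]\in L^2$. Since $\G_0$ is trivial, there is a stage with $\tau=0$.

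\emph{Step 1: correction at a singular time.} Let $\rho>0$ be singular and let $N_k\to\infty$ be $\G_\rho$-measurable indices. Let $Z'$ be continuous and adapted and $M'$ a martingale, both stopped at $\rho$. Suppose that
\begin{equation}\label{pre}
\sup_{t\le\rho}|Z^{N_k}-Z'|+\int_0^\rho|M^{N_k}-M'|dt\to0\ \text{ a.s.},\qquad M^{N_k}(\rho)\rightharpoonup M'(\rho)\ \text{ in }L^2.
\end{equation}
Let $\Gamma(\omega)$ be the compact set of cluster points of $M^{N_k}(\rho)(\omega)$. By Mazur's lemma,
\[
M'(\rho)\in\bigcap_j\overline{\operatorname{conv}}\{M^{N_k}(\rho):k\ge j\}=\operatorname{conv}\Gamma\quad\text{a.s.}
\]
By (\ref{diffuse}) and Lemma \ref{lyap}, some $\G_\rho$-measurable $\eta\in\Gamma$ satisfies $\E[\eta-M'(\rho)|\G_{\rho-}]=0$. Since $F\cap\{t<\rho\}\in\G_{\rho-}$ for $F\in\G_t$, the process
\[
M''(t)=M'(t)+(\eta-M'(\rho))1_{\{t\ge\rho\}}
\]
is a martingale. Thus $(\rho,Z',M'')$ is a stage.

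\emph{Step 2: every stage $(\tau,Z,M)$ extends to $\rho=\tau^+$.} Choose $\G_\tau$-measurable $N_k\uparrow\infty$ with $d^{N_k}_\tau(Z,M)\to0$. For $t\in\QT$, cover $D(\tau,t)$ by countably many events $F\in\G_t$, $F\subseteq\{\tau\le t\}$, on which $\G_{\tau\wedge t}$ and $\G_t$ agree. Let $\mathcal C$ be a countable algebra that contains these events and generates $\G_T$ up to null sets. After passing to a $\G_\tau$-measurable subsequence, the variables
\[
\E[M^{N_k}(T)1_F|\G_\tau],\qquad \E[Z^{N_k}(t)1_F|\G_\tau]\qquad(F\in\mathcal C,\ t\in\QT)
\]
converge a.s. In particular $M^{N_k}(T)$ has a weak limit $\xi$ in $L^2$. By the bound $\kappa_*$ and approximation of events, the first sequence converges in $L^1$ to $\E[\xi1_F|\G_\tau]$ for every $F\in\G_T$.

Put $M'(t)=\E[\xi|\G_{t\wedge\rho}]$. For each stopping time $\theta\ge\tau$ we have $M^{N_k}(\theta)=\E[M^{N_k}(T)|\G_\theta]$. Taking $\theta=\tau$ shows that $M'=M$ on $[0,\tau]$. Taking $\theta=\rho$ gives the weak convergence in (\ref{pre}).

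Let $t<T$ be any real time, and let $F\in\G_t$, $F\subseteq\{\tau\le t\}$, be an event on which $\G_{\tau\wedge t}$ and $\G_t$ agree. On $F$,
\[
M^{N_k}(t)=\frac{\E[M^{N_k}(T)1_F|\G_\tau]}{\PP(F|\G_\tau)},\qquad
\E[\xi|\G_t]=\frac{\E[\xi1_F|\G_\tau]}{\PP(F|\G_\tau)},\qquad
Z^{N_k}(t)=\frac{\E[Z^{N_k}(t)1_F|\G_\tau]}{\PP(F|\G_\tau)}.
\]
By (\ref{plus}), $M^{N_k}(t)\to M'(t)$ in probability on $\{\tau\le t<\rho\}$. Hence $\E\int_\tau^\rho|M^{N_k}-M'|dt\to0$, and a subsequence converges a.s. Also $Z^{N_k}(t)$ converges a.s.\ on $\{t<\rho\}$ for each $t\in\QT$. By equicontinuity, $Z^{N_k}(\cdot\wedge\rho)$ converges uniformly. Its limit $Z'$ is adapted, because it equals $Z$ before $\tau$ and the indices are known at $\tau$.

Step 1 now applies. It changes $M'$ only from time $\rho$ on, and $\rho>\tau$ unless $\tau=T$. On $\{\tau=T\}$ we have $\Gamma=\{M(T)\}$. So the new stage extends the given one.

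\emph{Step 3: an increasing sequence of stages $(\tau_k,Z_k,M_k)$ with $\tau_1>0$ has a common extension.} By Lemma \ref{sing}, $\rho=\lim\tau_k$ is singular. The $Z_k$ converge uniformly to an adapted process $Z'$. Choose $\G_{\tau_k}$-measurable $N_k\ge k$ with $d^{N_k}_{\tau_k}(Z_k,M_k)\le1/k$. Along a subsequence, $M^{N_k}(\rho)$ has a weak limit $\xi$. For $k\ge j$,
\[
\big|\E[M^{N_k}(\rho)|\G_{\tau_j}]-M_j(\tau_j)\big|=\big|\E[M^{N_k}(\tau_k)-M_k(\tau_k)|\G_{\tau_j}]\big|\le1/k.
\]
So $M'(t)=\E[\xi|\G_t]$ equals $M_j$ on $[0,\tau_j]$ for every $j$. Since $\rho-\tau_k\to0$, (\ref{pre}) holds. On $\{\tau_j=\rho\}$ we have $\Gamma=\{M_j(\rho)\}$, so the stage given by Step 1 extends all the given stages.

\emph{Step 4: exhaustion.} Step 2 gives a stage with $\tau_1>0$. Given the $k$th stage, choose an extension for which $\E\tau_{k+1}$ is within $1/k$ of the supremum over all its extensions. Let $(\tau,Z,M)$ be a common extension of this sequence. Any further extension, to a time $\tau'$, satisfies $\E\tau'\le\E\tau_{k+1}+1/k\le\E\tau+1/k$ for all $k$. By Step 2, $\tau^+=\tau$. By (R), $\tau=T$.
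\end{proof}

This proposition yields an existence theorem of Peano type for the coupled system
\begin{equation}\label{fb}
X(t)=\int_0^t\mathsf b(s,X,Y)ds,\qquad Y(t)=\E\Big[\mathsf g(X(T))+\int_t^T\mathsf f(s,X,Y)ds\,\Big|\,\G_t\Big].
\end{equation}

\begin{theorem}\label{peano}
Assume {\rm(L)} and {\rm(R)}. Let $\mathsf b,\mathsf f$ be $\GG$-progressive and $\mathsf g$ be $\G_T$-measurable, all continuous in the finite-dimensional variables $(X,Y)$. Suppose that $|\mathsf b|+|\mathsf f|\le\kappa\in L^2(dt\otimes\PP)$ and $|\mathsf g|\le\kappa_1\in L^2(\PP)$. Then (\ref{fb}) has a $\GG$-adapted solution.
\end{theorem}

\begin{proof}
Write $Z=(X,I)$, $\mathsf F(t,Z,M)=(\mathsf b,\mathsf f)(t,X,M-I)$ and $\mathsf G(Z)=\mathsf g(X)+I$. It suffices to find an adapted $Z$ and a martingale $M$ with
\begin{equation}\label{fb2}
Z(t)=\int_0^t\mathsf F(s,Z,M)ds,\qquad M(T)=\mathsf G(Z(T)),
\end{equation}
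and to put $Y=M-I$.

Fix $n$ and let $t_j=jT/n$. For a list of vectors $\mathbf m=(m_0,\dots,m_{n-1})$, define $Z^{\mathbf m}(0)=0$ and $\dot Z^{\mathbf m}(t)=\mathsf F(t,Z^{\mathbf m}(t_j),m_j)$ on $[t_j,t_{j+1})$. The random map $\Xi(\mathbf m)=\mathsf G(Z^{\mathbf m}(T))$ is continuous and bounded by $\kappa_*=\kappa_1+\int_0^T\kappa\,dt$. We claim that there are $\G_{t_j}$-measurable $m_j$ such that
\begin{equation}\label{approx}
\E\big|m_j-\E[\Xi(\mathbf m)|\G_{t_j}]\big|\le1/n,\qquad0\le j<n.
\end{equation}

Take a closed ball $\mathbb B$ about the origin of large radius $R$. By truncation and the separability of $C(\mathbb B^n;\mathbb B)$, there is a random element $\Xi'$ of this space, measurable for a finite $\sigma$-field $\A_n\subseteq\G_T$, with $\E\sup_{\mathbb B^n}|\Xi-\Xi'|\le1/(2n)$. For $j=n-1,\dots,0$ in turn, choose a finite $\A_j\subseteq\G_{t_j}$ with
\[
\sum_F\E\big|\PP(F|\G_{t_j})-\PP(F|\A_j)\big|\le\frac1{4nR},
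\]
where $F$ runs over the atoms of $\A_{j+1}\vee\dots\vee\A_n$. Let $\mathcal K_j=\A_0\vee\dots\vee\A_j$. Brouwer's theorem gives $\mathbb B$-valued variables with $m_j=\E[\Xi'(\mathbf m)|\mathcal K_j]$ for all $j<n$. For each $j$ we can write $\Xi'(\mathbf m)=\sum_F\zeta_F1_F$, with $\zeta_F$ measurable for $\mathcal K_j$ and $|\zeta_F|\le R$. So $\E[\Xi'(\mathbf m)|\G_{t_j}]$ is within $1/(4n)$ in $L^1$ of a $\mathcal K_j$-measurable variable, and hence within $1/(2n)$ of $m_j$. This proves (\ref{approx}).

Let $Z^n=Z^{\mathbf m}$, let $m^n(t)=m_j$ on $[t_j,t_{j+1})$, and let $M^n(t)=\E[\mathsf G(Z^n(T))|\G_t]$. By (\ref{approx}) and the orthogonality of martingale increments,
\[
\E\int_0^T|M^n-m^n|dt\le T/n+T\|\kappa_*\|_2/\sqrt n.
\]
Pass to a subsequence along which the integral tends to zero a.s., and apply Proposition \ref{cluster}. For almost every $\omega$, along a further subsequence depending on $\omega$, we have $Z^n\to Z$ uniformly, $m^n\to M$ in Lebesgue measure, and $M^n(T)\to M(T)$. Dominated convergence in $t$ gives (\ref{fb2}). Finally, $Z$ is continuous, so $Z(T)$ and $M(T)=\mathsf G(Z(T))$ are measurable for the original $\G_T$. The adjoined variable can therefore be discarded.
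\end{proof}

\begin{theorem}\label{expo}
If $\mu$ is exponential and {\rm(L)} and {\rm(R)} hold, then every game satisfying H1--H3 has an equilibrium point.
\end{theorem}

\begin{proof}
Let $x^0$ solve the forward equation with the control terms deleted, and let $\tilde x=x-x^0$, which vanishes on $[-T,0]$. The density of $\mu$ on $(0,T)$ lies in a finite-dimensional space of functions that is invariant under differentiation. Let $(\phi_j)$ be a basis of this space. Then $\tilde x_\mu(t)$ is a linear combination of $\tilde x(t)$ and the variables $\int_0^t\phi_j(t-s)\tilde x(s)ds$. Together these solve a linear ordinary differential equation with bounded $\GG$-progressive coefficients. Variation of constants gives
\[
x(t)=x^0(t)+\Psi(t)X(t),\qquad X(t)=\int_0^t(\tilde B_1v_1+\tilde B_2v_2)ds,
\]
where $\Psi,\tilde B_1,\tilde B_2$ are bounded and $\GG$-progressive. All these processes $X$ stay in one closed ball $\mathbb B$.

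Regard $l_i(t,x^0+\Psi X,v)$ and $\Psi^\top l_{ix}(t,x^0+\Psi X,v)$ as random continuous functions of $(X,v)\in\mathbb B\times U_i$. Let $\hat l_i$ and $\hat l_i'$ be their Bochner conditional expectations, under $dt\otimes\PP$, given the $\GG$-progressive $\sigma$-field. In the same way let $\mathsf g_i(X)=\E[\Psi(T)^\top\Phi_{ix}(x^0(T)+\Psi(T)X)|\G_T]$.

The function $\hat l_i$ is strictly concave in $v$. Indeed, the midpoint concavity gap of $l_i$ has a positive minimum over $X\in\mathbb B$ and $|v-v'|\ge1/k$, and a positive variable has positive conditional expectation. Hence
\[
\beta_i(t,X,Y_i)=\operatorname*{arg\,max}_{v\in U_i}\big\{\hat l_i(t,X,v)+\langle Y_i,\tilde B_i(t)v\rangle\big\}
\]
is single-valued, progressive, and continuous in $(X,Y_i)$. Apply Theorem \ref{peano} with $Y=(Y_1,Y_2)$, $\mathsf b=\sum_i\tilde B_i\beta_i$, $\mathsf f_i=\hat l_i'(t,X,\beta_i)$ and the above $\mathsf g_i$, all extended by projecting $X$ onto $\mathbb B$. The required bounds follow from H2. Put $u_i=\beta_i(t,X,Y_i)$.

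For $v\in\mathcal U_1$, let $u^\eps=u_1+\eps(v-u_1)$ and $X^1(t)=\int_0^t\tilde B_1(v-u_1)ds$. By Fubini's theorem and (\ref{fb}),
\[
\E\Big[\langle\mathsf g_1(X(T)),X^1(T)\rangle+\int_0^T\langle\hat l_1'(t,X,u_1),X^1\rangle dt\Big]=\E\int_0^T\langle Y_1,\tilde B_1(v-u_1)\rangle dt.
\]
Expanding in the state, we obtain from H2 and dominated convergence that
\[
J_1(u^\eps,u_2)-J_1(u_1,u_2)=\E\int_0^T\big[\hat l_1(t,X,u^\eps)-\hat l_1(t,X,u_1)+\langle Y_1,\tilde B_1(u^\eps-u_1)\rangle\big]dt+o(\eps).
\]
The integrand is non-positive. By concavity, the left side is at least $\eps[J_1(v,u_2)-J_1(u_1,u_2)]$. Thus $u_1$ is a best response, and the same argument applies to $u_2$.
\end{proof}

\section{A linear quadratic case}

We now construct LQ games without equilibrium points. In each game, a player's cost is a sum of terms that involve the components of that player's control separately. At an equilibrium, each component therefore minimizes its own terms.

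All the games share one building block. Let $\psi$ be bounded and progressive with $\int_0^T\psi^2dt\in\{0,1\}$, and write $\bar v=\int_0^T\psi v\,dt$ for a scalar control $v$.

\begin{lem}\label{block}
Let $q$ be a bounded random variable. Suppose that, among progressive processes with values in a given compact interval, $a_1$ and $a_2$ respectively minimize the expectations of
\[
C_1=\int_0^Ta_1^2dt+(\bar a_1-2\bar a_2-q)^2,\qquad C_2=\int_0^Ta_2^2dt+(\bar a_2-2\bar a_1)^2,
\]
the other process being fixed. Then $(a_1,a_2)$ minimizes $\mathcal Q(a_1,a_2)-2\E[q\bar a_1]$ over all such pairs, where
\[
\mathcal Q(a_1,a_2)=\E\Big[\sum_{i=1}^2\int_0^T(a_i-\psi\bar a_i)^2dt+2(\bar a_1-\bar a_2)^2\Big].
\]
\end{lem}

\begin{proof}
We have $\mathcal Q=\E[\int(a_1^2+a_2^2)dt+\bar a_1^2+\bar a_2^2-4\bar a_1\bar a_2]$. So $\mathcal Q-2\E[q\bar a_1]$ differs from $\E C_i$ by a term that does not involve $a_i$. Adding the two variational inequalities gives the variational inequality of this convex functional.
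\end{proof}

The next lemma turns a discontinuity into nonexistence. An early decision $c$ sets the size of a later signal. The later response has modulus one for every $c>0$, but vanishes for $c=0$.

\begin{lem}\label{obstruction}
Let $r,\ell>0$, let $\tau$ be a stopping time, and let $E\in\G_\tau$ be a non-null event on which $r<\tau\le T-\ell$. Let $h$ be bounded and $\G_\tau$-measurable. Let $k(t,\omega)$ be bounded, $\B([0,T])\otimes\G_\tau$-measurable, and zero unless $r\le t<\tau$. Put $Kw=\int_0^Tk(t)w(t)dt$, and assume the following.
\begin{itemize}
\item[\rm(i)] $Kw$ is a component of the terminal state of an equation of the form (\ref{LQ}) driven by $w$.
\item[\rm(ii)] If $a$ is bounded, $\G_\tau$-measurable and zero outside $E$, and $\E[k(t)a|\G_t]=0$ for a.e.\ $t$, then $a=0$.
\item[\rm(iii)] For every $\G_r$-measurable $c$ and every progressive $w$ with $|w|\le1$, the event $E\cap\{c>0,\ ch=Kw\}$ is null.
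\end{itemize}
Then some LQ game has no equilibrium point.
\end{lem}

\begin{proof}
Take $\psi=\ell^{-1/2}1_E1_{(\tau,\tau+\ell]}$. Player 1 controls $(a_1,a_3)$ and player 2 controls $(a_2,w,e)$, subject to
\[
|a_1|,|a_2|\le\ell^{-1/2},\qquad0\le a_3\le\ell^{-1/2},\qquad|w|\le1,\qquad0\le e\le1.
\]
Put $c(t)=\int_0^{t\wedge r}e\,ds$, $c=c(r)$, $q=1_E(ch-Kw)$ and $\zeta=1_E+\bar a_1-2\bar a_3$. The costs are
\[
C_1+\int_0^Ta_3^2dt+(\bar a_3-2\bar a_2)^2,\qquad
C_2+\int_0^T(w^2+e^2)dt+(1_EKw-\bar a_1)^2+(c-\zeta)^2.
\]
By (i) this is an LQ game. Note that $q$ depends only on player 2 and $\zeta$ only on player 1. Suppose that an equilibrium is given.

\emph{Step 1.} The variable $q$ is $\G_\tau$-measurable. The functional in Lemma \ref{block} is at least $-2\E|q|$, with equality at the admissible pair $a_1=a_2=\psi\operatorname{sgn}q$. Hence at the equilibrium $a_1=a_2=\psi a$, where $a=\bar a_1$ satisfies $|a|\le1$ and $aq=|q|$, and vanishes outside $E$. Since $a_1$ is progressive and $\GG$ is right-continuous, $a$ is $\G_\tau$-measurable.

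The terms containing $a_3$ are at least $\bar a_3^2+(\bar a_3-2a)^2$. Over $\bar a_3\in[0,1]$ this has its only minimum at $a^+=\max(a,0)$, and the control $\psi a^+$ attains the bound. So $\bar a_3=a^+$ and $\zeta=1_E-|a|$.

\emph{Step 2.} Let $N=\{c=0\}\in\G_r$. On $E\setminus N$ we have $q\ne0$ by (iii), so $|a|=1$. The first-order condition for $w$ is
\[
w(t)=\Pi_{[-1,1]}\E[k(t)(a-1_EKw)|\G_t].
\]
Since $p\,\Pi_{[-1,1]}p\ge(\Pi_{[-1,1]}p)^2$ and $k$ vanishes before $r$,
\[
\E\Big[1_N\int_0^Tw^2dt\Big]\le\E[1_N(a-1_EKw)Kw]\le\E[1_NaKw]=-\E[1_N|q|]\le0.
\]
Thus $w=0$ on $N$. The first-order condition then gives $\E[k(t)a1_N|\G_t]=0$ for a.e.\ $t$, and (ii) gives $a=0$ on $N$. Consequently $\zeta=1_{E\cap N}$.

\emph{Step 3.} For a.e.\ $t<r$ we have $e(t)=\Pi_{[0,1]}\E[\zeta-c|\G_t]$. On the event $\{c(t)>0\}\in\G_t$ we have $\zeta=0$, so $e(t)=0$ there. Hence $c^2=2\int_0^rc(t)e(t)dt=0$ a.s. But then $\zeta=1_E$ and $e(t)=\PP(E|\G_t)$, which gives $\E c=r\PP(E)>0$. This is a contradiction.
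\end{proof}

We first apply the lemma to the delay. A non-exponential delay carries infinitely many linear functionals of an earlier control past the date of an observation.

\begin{pro}\label{memory}
If $\mu$ is not exponential and $\PP(D(s,\tau))<1$ for some deterministic times $0<s<\tau<T$, then some LQ game has no equilibrium point.
\end{pro}

\begin{proof}
Exponential polynomials are analytic, so there is $\eps>0$ such that $\mu$ has no exponential polynomial density on $(\eps,T-\eps)$. Subdividing $[s,\tau]$ and using (\ref{chain}), we may assume $\tau-s<\eps$. Fix $0<r<s\wedge\eps$, and put $E=\Omega\setminus D(s,\tau)$ and $\ell=T-\tau$.

Let $m(u)=\mu([0,u])$. For $\phi\in C_c^\infty(\tau,T)$ define
\[
H\phi(u)=\int_\tau^T\phi(t)m(t-u)dt,\qquad r<u<s.
\]
We claim that $H$ has infinite rank. A change of variable shows that $H\phi$ is smooth and $(H\phi)'=H\phi'$. If the rank were finite, the Cayley--Hamilton theorem would give a nonzero polynomial $P$ with $H(P(\partial)\phi)=0$ for all $\phi$. The distribution $P(-\partial)m$ would then vanish on each interval $(\tau-u,T-u)$ with $r<u<s$, and so on their union $(\tau-s,T-r)$. On this interval $m$, and hence its distributional derivative $\mu$, would be an exponential polynomial. Since the interval contains $(\eps,T-\eps)$, the claim follows.

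Choose $\phi_0,\phi_1,\dots$ such that the functions $H\phi_j$ are orthonormal in $L^2(r,s)$. Put $\eps_j=1/(j!(1+\|\phi_j\|_\infty))$. By separability, some $[0,1]$-valued variable $V$ generates $\G_\tau$ up to null sets. Consider the two state equations
\[
\dot x^1(t)=1_{(r,s)}(t)w(t),\qquad\dot x^2(t)=\Big(\sum_{j\ge0}\eps_jV^j\phi_j(t)\Big)x^1_\mu(t).
\]
The coefficient in parentheses is bounded, and it is progressive because it vanishes up to time $\tau$. For $t>\tau$ we have $x^1_\mu(t)=\int_r^sm(t-u)w(u)du$. Hence $x^2(T)=Kw$ for the bounded kernel $k=1_{(r,s)}\sum_j\eps_jV^jH\phi_j$. This is (i).

In the situation of (ii), taking expectations gives $\sum_j\eps_j\E[aV^j]H\phi_j=0$. So $\E[aV^j]=0$ for all $j$. Polynomials in $V$ are dense in $L^2(\G_\tau)$, and thus $a=0$.

For (iii), take $h=1/(1+V)$. If $ch=Kw$, then $V$ is a zero of
\[
v\longmapsto(1+v)\sum_{j\ge0}\eps_jv^j\int_r^sH\phi_j(u)w(u)du-c.
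\]
This is an entire function with $\G_s$-measurable coefficients. On $\{c>0\}$ it does not vanish at $v=-1$, so it has finitely many zeros in $[0,1]$. These can be enumerated by $\G_s$-measurable variables $V_1,V_2,\dots$. On $\{V=V_j\}$ the fields $\G_s$ and $\G_\tau$ agree, so this event is disjoint from $E$. Lemma \ref{obstruction} applies.
\end{proof}

\begin{pro}\label{left}
If {\rm(L)} fails, then some LQ game with $\bar A=0$ has no equilibrium point.
\end{pro}

\begin{proof}
There are a stopping time $\tau$, numbers $r,\ell>0$ and a non-null $E\in\G_\tau$ with the following properties. On $E$ we have $2r<\tau\le T-\ell$, and $\G_{\tau-}$ and $\G_\tau$ agree. Moreover $E\cap\{s<\tau\}\cap D(s,\tau)$ is null for all $s\in\QT$. Take $k(t)=1_{\{r\le t<\tau\}}$. This kernel is progressive, so (i) holds without delay.

In the situation of (ii), $\E[a1_F1_{\{t<\tau\}}]=0$ for a.e.\ $t\ge r$ and all $F\in\G_t$. Taking limits from the right, and using that $a$ vanishes on $\{\tau\le r\}$, we get the same identity for every $t$. Thus $\E[a|\G_{\tau-}]=0$. But $a=a'1_E$ for a bounded $\G_{\tau-}$-measurable $a'$, so $\E a^2=\E[aa']=0$.

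To obtain (iii), let $\eps_n=4^{-n}/n!$, so that $\sum_{j>n}j\eps_j\le\eps_n/3$. We define $\G_\tau$-measurable digits $V_n\in\{1,\dots,n\}$ on $E$ by induction. Partition $E$ into the cells
\[
F=E\cap\{s<\tau\le s+\eps_n/n\}\cap\{V_1=j_1,\dots,V_{n-1}=j_{n-1}\},
\]
where $s$ runs over the multiples of $\eps_n/n$. By Lemma \ref{lyap}, split each cell into $n$ events with equal conditional probabilities given $\G_{s\wedge\tau}$, and let $V_n$ label them. Put $h=1_E\sum_n\eps_nV_n$.

Fix $c,w$ and $\gamma>0$, and take $n>6/\gamma$ with $\eps_n/n<r$. On a nonempty cell we have $s>r$. If $c\ge\gamma$ and $ch=Kw$ there, then $|h-c^{-1}\int_r^sw\,dt|<\eps_n/6$, and therefore
\[
\Big|\eps_nV_n+\sum_{i<n}\eps_ij_i-c^{-1}\int_r^sw\,dt\Big|<\eps_n/2.
\]
This forces $V_n$ to equal a certain $\G_{s\wedge\tau}$-measurable integer, which happens on a part of $F$ of probability at most $\PP(F)/n$. Summing over the cells gives $\PP(E\cap\{c\ge\gamma,\ ch=Kw\})\le1/n$. Let $n\to\infty$ and then $\gamma\downarrow0$. This proves (iii), and Lemma \ref{obstruction} applies.
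\end{proof}

The failure of (R) needs a different construction. We use Lemma \ref{block} to amplify very small martingale increments. This enforces a recursion of Tsirelson's type with bounded coefficients.

\begin{pro}\label{right}
If {\rm(R)} fails, then some LQ game with $\bar A=0$ has no equilibrium point.
\end{pro}

\begin{proof}
Choose $\tau$ and $0<\ell\le1$ such that $E=\{\tau^+=\tau\le T-\ell\}\in\G_\tau$ is non-null. All running coefficients below vanish outside $E$ and outside $(\tau,\tau+\ell]$. We therefore work under $\PP(\cdot|E)$, measure time from $\tau$, and write $\HH_t=\G_{\tau+t}$. By (\ref{chain}) and (\ref{plus}), $D(\HH_0,\HH_t)$ is null for each $t>0$. We construct a game for every $\theta\in\{0,1\}^{\mathbb N}$ and show that at most countably many of them have an equilibrium.

\emph{Step 1: nearly independent signals.} Call a variable $V$ with $n$ possible values \emph{$\eps$-uniform given $\A$} if $\sum_j\E|\PP(V=j|\A)-1/n|\le\eps$. It then equals any prescribed $\A$-measurable variable with probability at most $1/n+\eps$. For each $t>0$, Lemma \ref{lyap} gives an $\HH_t$-measurable variable that is exactly uniform given $\HH_0$. By backward martingale convergence, it is $\eps$-uniform given $\HH_{t'}$ for all small $t'>0$.

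Let $Q_k=2^{k+7}$ and $t_1=\ell/2$. We can thus choose in turn $\rho_k,s_k,V_k,t_{k+1}$, with $0<s_k\le t_k/2$ and $0<t_{k+1}\le s_k/2$, such that:
\begin{itemize}
\item $\rho_k\in\{-1,1\}$ is $\HH_{t_k}$-measurable and $Q_k^{-1}$-uniform given $\HH_{2s_k}$;
\item $V_k\in\{j/(2Q_k):0\le j<Q_k\}$ is $\HH_{s_k}$-measurable and $Q_k^{-1}$-uniform given $\HH_{2t_{k+1}}$.
\end{itemize}
Put $d_k=\rho_k-\E[\rho_k|\HH_{2s_k}]$, $I_k^-=(s_k,2s_k]$ and $I_k^+=(t_k,t_k+s_k]$. These intervals are disjoint. Let $\chi$ be the indicator of their union.

\emph{Step 2: the games.} Set
\[
\eps_k=\frac{2^{-k}\sqrt{s_1}}{12},\qquad\lambda_k=\frac{s_{k+1}\eps_{k+1}}{16Q_k},\qquad\pi_0=1,\qquad\pi_k=\min\{\pi_{k-1}/2,\ \lambda_ks_k\}.
\]
Let $\psi=((\pi_{k-1}-\pi_k)/s_k)^{1/2}$ on $I_k^+$ and $\psi=0$ elsewhere. Then $\int\psi^2dt=1$, and $\psi\le s_1^{-1/2}$ because $\pi_k\le s_{k+1}$. Put $m_k=\int_{t_k}^\ell\psi^2dt=1-\pi_k\ge1/2$ and $\nu_k=\int_{t_k}^\ell\chi\,dt\le1$, and define
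\begin{equation}\label{betas}
\beta_{2k}=\frac{1+\nu_k}{m_k},\qquad\beta_{1k}=\frac{1+m_k}{2m_k}\beta_{2k},\qquad\zeta_k=(1+m_k)\beta_{1k}-2m_k\beta_{2k}.
\end{equation}
Then $0<\beta_{ik}\le6$ and $0<\zeta_k=\pi_k\beta_{2k}(1+3m_k)/(2m_k)\le10\pi_k$.

Player 1 controls $(a_1,w)\in[-1,1]\times[-2,2]$, and player 2 controls $(a_2,e_+,e_-)\in[-1,1]\times[0,1]^2$. Define
\begin{gather*}
p_k=\frac{\rho_{k+1}^{\theta_k}}{s_{k+1}\eps_{k+1}}\sum_{j=k+1,k+3,\dots}\Big(\int_{I_j^+}w\,dt-\int_{I_j^-}w\,dt\Big),\qquad y_k=4Q_k(p_k+V_k),\\
q=\sum_{k\ge1}\frac{\zeta_k\eps_kd_k}{\lambda_ks_k}\int_{I_k^+}(e_+-e_--\lambda_k)dt.
\end{gather*}
Let $h_\pm=\lambda_k(y_k\pm1)$ on $I_k^+$ and $h_\pm=0$ elsewhere. The sum in $p_k$ has modulus at most $2$, so $|h_\pm|\le1$. The costs are
\[
C_1+\int w^2dt+\Big(\int\chi w\,dt-\bar a_2\Big)^2,\qquad C_2+\int\big[(e_+-h_+)^2+(e_--h_-)^2\big]dt.
\]

This game has the form (\ref{LQ}). Two state components integrate $\pm w$ over $I_j^\pm$, one for even $j$ and one for odd $j$. On $I_k^+$, the sum in $p_k$ is the current value of one of them, and its coefficient in $h_\pm$ has modulus $1/4$. Four more components produce $\bar a_1$, $\bar a_2$, $\int\chi w\,dt$ and $q$. The coefficients of $q$ are bounded because $\zeta_k\le10\lambda_ks_k$. Also $q$ depends only on player 2, and $h_\pm$ only on player 1.

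\emph{Step 3: the form of an equilibrium.} At an equilibrium, $e_\pm=\max(h_\pm,0)$. Put $\xi_k=\Pi_{[-1,1]}y_k$ and $\Delta_k=\eps_kd_k\xi_k$. On $I_k^+$ we have $e_+-e_--\lambda_k=\lambda_k\xi_k$, so $q=\sum_k\zeta_k\Delta_k$. The variable $p_k$ is $\HH_{2t_{k+1}}$-measurable and $\xi_k$ is $\HH_{s_k}$-measurable. Hence $\E[\Delta_k|\HH_t]$ equals $0$ for $t\le2s_k$ and $\Delta_k$ for $t\ge t_k$. Between these times, $\psi$ and $\chi$ vanish. Also $\sum_k|\Delta_k|\le\sqrt{s_1}/6$.

Let $\eta_i=\sum_k\beta_{ik}\Delta_k$ and $a_i^*(t)=\psi(t)\E[\eta_i|\HH_t]$. Then $|a_i^*|\le1$ and $\bar a_i^*=\sum_km_k\beta_{ik}\Delta_k$. By (\ref{betas}),
\[
\eta_1=2\bar a_2^*-\bar a_1^*+q,\qquad\eta_2=2\bar a_1^*-\bar a_2^*.
\]
These identities say that the gradient of the functional in Lemma \ref{block} vanishes at the admissible pair $(a_1^*,a_2^*)$. Therefore $\mathcal Q(a_1-a_1^*,a_2-a_2^*)=0$, and $a_2-a_2^*=\alpha\psi$ for a random variable $\alpha$. Since $\psi>0$ on every $I_k^+$, the variable $\alpha$ is measurable for $\bigcap_{t>0}\HH_t=\HH_0$. Thus
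\[
\bar a_2=\alpha+\sum_k(1+\nu_k)\Delta_k,\qquad|\alpha|=|\E[\bar a_2|\HH_0]|\le1.
\]

Now put $\eta=\alpha/(1+\int\chi\,dt)+\sum_k\Delta_k$ and $w^*(t)=\chi(t)\E[\eta|\HH_t]$. Then $|w^*|\le2$ and $\eta=\bar a_2-\int\chi w^*dt$. So $w^*$ is a critical point of the strictly convex problem for $w$, and $w=w^*$. It follows that $\int_{I_j^+}w\,dt-\int_{I_j^-}w\,dt=s_j\Delta_j$. Since $s_{j+2}\eps_{j+2}\le s_j\eps_j/64$, we obtain
\begin{equation}\label{read}
|p_k-\rho_{k+1}^{\theta_k}d_{k+1}\xi_{k+1}|\le2/63.
\end{equation}

\emph{Step 4: separation.} Let $\Omega_\theta$ be the event that $|y_k|\ge1$ and $|d_k-\rho_k|\le1/4$ for all $k$. Given $p_k$, at most one value of $V_k$ makes $|y_k|<1$, so this has probability at most $2/Q_k$. By Markov's inequality, $\PP(|d_k-\rho_k|>1/4)\le4/Q_k$. Hence $\PP(\Omega_\theta)\ge1-6/128>15/16$. On $\Omega_\theta$ all the $\xi_k$ are signs, and (\ref{read}) gives
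\[
|p_k+V_k-\rho_{k+1}^{1+\theta_k}\xi_{k+1}|\le\tfrac2{63}+\tfrac14+\tfrac12<1.
\]
Consequently $\xi_k=\rho_{k+1}^{1+\theta_k}\xi_{k+1}$ on $\Omega_\theta$ for every $k$.

Suppose that the games for $\theta\ne\theta'$ both have equilibria, and let $k$ be the first index where $\theta$ and $\theta'$ differ. On $\Omega_\theta\cap\Omega_{\theta'}$,
\[
\xi_1\xi_1'=\xi_k\xi_k'=\rho_{k+1}\xi_{k+1}\xi_{k+1}'.
\]
The product $\xi_{k+1}\xi_{k+1}'$ is $\HH_{s_{k+1}}$-measurable, so it equals $\rho_{k+1}$ with probability at most $1/2+1/Q_{k+1}$. Hence $\PP(\xi_1\xi_1'=-1)\ge7/8-1/2-1/Q_{k+1}>1/4$, and $\|\xi_1-\xi_1'\|_2\ge1$. A $1$-separated subset of the separable space $L^2(\G_T)$ is countable. So all but countably many of the games have no equilibrium point.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{main}}]
Sufficiency is given by Theorems \ref{atomic} and \ref{expo}, and LQ games satisfy H1--H3. Conversely, suppose that every LQ game has an equilibrium point. Propositions \ref{left} and \ref{right} give (L) and (R), which completes (II). If $\mu$ is not exponential, Proposition \ref{memory} also gives $D(s,t)=\Omega$ for $0<s<t<T$. By (R) at $\tau=0$ and (\ref{plus}), almost every $\omega$ lies in $D(0,s)$ for some rational $s\in(0,t)$. By (\ref{chain}), $D(0,t)=\Omega$. This is (A).
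\end{proof}

\begin{remark}
Theorem \ref{peano} has a converse. For an LQ game without delay, the system (\ref{fb}) built in the proof of Theorem \ref{expo} has bounded Lipschitz coefficients, and any solution gives an equilibrium. Hence (L) and (R) are necessary for the solvability of all systems (\ref{fb}) with bounded Lipschitz coefficients, and sufficient for all those with bounded continuous coefficients.
\end{remark}

\begin{remark}\label{diffusion}
If $l_i$ may depend on the opponent's control, or if $\sigma$ may depend on the controls, then no filtration guarantees existence. Let $h$ be a continuous function on $[0,T]$ that is nowhere approximately differentiable \cite{Jar}. It coincides with any Lipschitz function only on a null set. Let $r=T/2$ and $c=\int_0^re\,dt$. For $t>r$ put $q(t)=ch(t)-\int_r^ta_2ds$, and put $q(t)=0$ for $t\le r$. Player 1 controls $(a_1,a_3)$ and player 2 controls $(a_2,e)$, both in $[-1,1]\times[0,1]$. With $\zeta=r^{-1}\int_r^T(1+a_1-2a_3)dt$, take the costs
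\[
\int_0^T\big[(a_1-a_2-q)^2+(a_3-a_2)^2\big]dt,\qquad\int_0^T\big[(a_2-a_1)^2+e^2\big]dt+(c-\zeta)^2.
\]
At an equilibrium, $a_1=a_2=a$, $aq=|q|$ and $a_3=a^+$. If $c>0$, then $q\ne0$ a.e.\ on $(r,T)$, so $|a|=1$ there. If $c=0$, then $(q^2)'=-2|q|$ and $q(r)=0$, so $a=0$ there. Thus $\zeta=1_{\{c=0\}}$, and Step 3 of Lemma \ref{obstruction} gives a contradiction. The direct interaction can be moved into the diffusion of extra state components by the identity
\[
\E\int(v-p)^2dt=\tfrac12\E\Big[\int v^2dt+\Big(\int(v-2p)dW^1\Big)^2\Big]-\E\int p^2dt,
\]
whose last term does not depend on the player's own control.
\end{remark}

\section{An example in finance}

We close with a version of the pension fund problem of \cite{Zh}. First we check the conditions for observations at fixed dates.

\begin{lem}\label{dates}
Let $S\subset(0,T)$ be nonempty, with $S\cup\{0,T\}$ closed and well ordered. Let $(V_s)_{s\in S}$ be independent variables with atomless laws, and let $\G_t$ be generated by the null sets and the $V_s$ with $s\le t$. Then {\rm(L)} and {\rm(R)} hold and {\rm(A)} fails.
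\end{lem}

\begin{proof}
The filtration is constant from each point of $S\cup\{0\}$ until the next point of $S\cup\{T\}$. This gives (R), and it gives the inclusion in (L) on $\{\tau\notin S\}$. The set $S$ is countable. For $s\in S$, the trace of $\G_{\tau-}$ on $\{\tau=s\}$ is contained in that of $\G_{s-}$. The variable $V_s$ equals any $\G_{s-}$-measurable variable with probability zero. So $D(\tau-,\tau)\cap\{\tau=s\}$ is null, and (L) follows. Condition (A) fails at every date in $S$.
\end{proof}

For any such observation scheme, even with a single date, Theorem \ref{main} shows that all games satisfying H1--H3 have an equilibrium point \emph{if and only if $\mu$ is exponential}.

Now let $\F_0$ be trivial and $W=(W^1,W^2)$. A bond earns interest at a constant rate $r$. A stock follows a geometric Brownian motion driven by $W^1$, with drift $r+\lambda$ and volatility $\sigma>0$. A fund holds a bounded deterministic amount $\pi(t)$ in the stock, and two managers withdraw at rates $c_i(t)\in[0,\bar c]$. Given a continuous initial path, its wealth satisfies
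\[
dx(t)=\big[rx(t)+\lambda\pi(t)-\alpha(x(t)-x_\mu(t))-c_1(t)-c_2(t)\big]dt+\sigma\pi(t)dW^1(t)+\bar\sigma\,dW^2(t),
\]
where $\alpha$ and $\bar\sigma$ are constants. The term $\alpha(x-x_\mu)$ is the surplus paid to members, relative to a benchmark $x_\mu$ formed from past wealth. Manager $i$ maximizes
\[
J_i=\E\int_0^Te^{-\beta t}L_i\frac{c_i(t)^\gamma}{\gamma}dt-y_i(0),
\]
where $L_i>0$, $0<\gamma<1$, and the risk $y_i(0)$ is the $g$-expectation defined by
\[
-dy_i(t)=g_i(z_i(t))dt-z_i(t)dW(t),\qquad y_i(T)=-\Upsilon_i(x(T)).
\]
We assume that $g_i$ is convex and Lipschitz with $g_i(0)=0$, and that $\Upsilon_i$ is concave, Lipschitz and continuously differentiable. The managers observe only the stock price, at a finite set of fixed dates in $(0,T)$.

\begin{pro}
The fund game has an equilibrium point in each of the following cases.
\begin{itemize}
\item[\rm(a)] The observed prices are rounded to multiples of a tick, and $\mu$ is arbitrary.
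\item[\rm(b)] The observed prices are exact, $\mu$ is exponential, and $g_1,g_2$ are linear.
\end{itemize}
\end{pro}

\begin{proof}
The state $x$ is affine in the controls. By the comparison theorem, $y_i(0)$ is increasing and convex in its terminal value \cite{EPQ}. So $J_i$ is concave, and H1 and H2 hold. In case (a), condition (A) holds and Theorem \ref{atomic} applies. In case (b), $-y_i(0)=\E[p_i(T)\Upsilon_i(x(T))]$ for a square integrable exponential martingale $p_i$, so H3 holds with $\Phi_i=p_i(T)\Upsilon_i$. The observed log-returns are independent Gaussian variables. Lemma \ref{dates} and Theorem \ref{expo} complete the proof.
\end{proof}

Case (b) covers an exponentially weighted average of the whole past. For exact prices and a benchmark given by a fixed lag in $(0,T)$ or a moving window shorter than $T$, we make no claim about this particular fund. Theorem \ref{main} shows that an existence proof in that case must use more than H1--H3.

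\end{document}
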